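# Asymptotically Optimal Codes and Load Allocation for Polynomial Computation of Any Degree in Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear tasks, the smallest latency of coded computation in a large heterogeneous cluster is known. For polynomial tasks, Lagrange codes and repetition are known to be optimal against worst-case stragglers, but this does not determine the latency under random stragglers. We find, up to a factor $1+o(1)$, the smallest expected time that the workers need to evaluate a polynomial of degree $d$ at $k$ inputs, optimized over both the code and the loads. The degree may grow with the cluster. We assume independent runtimes that are uniformly regular and have tails no lighter than exponential, no dominant worker, and many inputs per worker. For a fixed number of large groups with shifted exponential runtimes, the optimum is
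$$\Big(\sum_g \frac{N_g\mu_g}{\min\{d z_g,\ \ln N_g\}}\Big)^{-1},\qquad z_g=-W_{-1}\big(-e^{-(\alpha_g\mu_g+1)}\big),$$
where $N_g$, $\mu_g$ and $\alpha_g$ are the size, rate and shift of group $g$. The main step is a non-asymptotic strong converse. It covers linear encoders with arbitrary decoders for multilinear functions, and linear schemes for any polynomial in characteristic zero or above $d$. If the input dimension is at least $k$, it also covers all nonlinear schemes that do not depend on the polynomial.

## I. Introduction

A job that is divided among many machines ends only when the last necessary piece arrives, so a few stragglers can set its latency. Coded computation [1] adds redundant pieces, which lets the master finish without them. The idea has been developed for matrix products [2], gradient computation [3] and general polynomials [4]. For example, suppose that a quadratic map $f$ is to be evaluated at $x_1$ and $x_2$. Four workers can evaluate $f$ at four points on the line through $x_1$ and $x_2$, and any three results determine both values. The Lagrange code of [4] extends this to $k$ inputs and degree $d$, and it needs $d(k-1)+1$ results.

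When the workers have different speeds, the master must also decide how much work to give each of them. For matrix-vector multiplication this problem was studied in [5], [6], [7]. Reisizadeh et al. [5] found an asymptotically optimal allocation. Kim, Park and Choi [7], whose paper is our starting point, treated clusters made of groups and expressed the optimal loads and latency through the Lambert $W$ function. In the linear setting the choice of code is immediate. Every code needs $k$ results, and a maximum distance separable (MDS) code needs no more.

For a nonlinear task the choice of code is part of the problem. A Lagrange code multiplies the work by $d$, while an uncoded scheme waits for its slowest worker. Between them lie all the schemes that use short, sparse or overlapping codes and give different roles to different workers. This raises our question: what is the smallest latency of a polynomial computation in a heterogeneous cluster when both the code and the loads are free?

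The closest converse is that of Yu et al. [4]. In their model with linear encoding, tolerating every pattern of $s$ stragglers requires $\min\{k(s+1),\,d(k-1)+s+1\}$ workers. Rudow, Rashmi and Guruswami [8] study the same worst-case criterion with arbitrary encoders and decoders. A worst-case bound exhibits one bad pattern of stragglers. That pattern may be very unlikely, so it does not settle the expected latency. Load allocation for Lagrange codes is studied in [9], where decodability is expressed through the recovery threshold. Random stragglers have also been analyzed for linear tasks [10], for replication [11] and for approximate recovery [12]. We know of no earlier tight converse for exact polynomial computation under random stragglers, even with $d=2$ and identical workers.

*Contribution:* The following results hold for the three classes of schemes defined in Section II-A.

- We prove a strong converse for independent stragglers (Theorem 1). If worker $i$ has load $l_i\ll k$ and responds with probability $q_i$, then recovery has vanishing probability unless
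$$\sum_i l_i\max\Big\{\frac{q_i}{d},\ \frac{-\ln(1-q_i)}{\ln(k/l_i)}\Big\}\ge(1-o(1))k .$$
The bound is explicit and uniform in $d$.
- Under the runtime assumptions of Section II-B, with no dominant worker and many inputs per worker, we determine the optimal expected latency up to a factor $1+o(1)$ (Theorem 2). It is attained by letting each worker either join a Lagrange code or hold plain copies of inputs. The speed ratios between workers need not be bounded.
- For the grouped shifted exponential model of [7], we obtain the closed form in the abstract (Corollary 1). A group should code when $dz_g<\ln N_g$, and should otherwise work without redundancy. The formula of [7] is the case $d=1$.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $B+j=B\cup\{j\}$. Logarithms are natural, $e_j$ is the $j$-th standard basis vector, and $W_{-1}$ is the lower branch of the Lambert $W$ function.

## II. System Model, Model Assumptions, and Problem Formulation

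### A. Computation Model

Let $\mathbb F$ be an infinite field, and let $f:\mathbb F^D\to\mathbb F^{D'}$ be a polynomial map of total degree at most $d$, where $d\ge1$. The master holds $x_1,\dots,x_k\in\mathbb F^D$ and wants $f(x_1),\dots,f(x_k)$. There are $N$ workers, and worker $i$ receives $l_i$ *tasks*. Task $a$ is to evaluate $f$ at a coded input $\tilde x_a$. A worker returns all its results together when it finishes. A set of workers is *recovering* if the decoder always obtains the $k$ desired values from their results.

The master must be restricted in some way, since otherwise it could evaluate $f$ itself. We allow any one of the following classes of schemes.

- **(U) Universal schemes.** Here $D\ge k$. The coded inputs are arbitrary functions of $x_1,\dots,x_k$. The decoder is an arbitrary function of the inputs and the results. Neither depends on $f$, and the scheme must be correct for all $f$ of degree at most $d$. This is the setting of [8].
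- **(M) Linear encoding and arbitrary decoding.** The map $f$ is fixed, nonzero and $d$-linear, and $x_j=(x_j^1,\dots,x_j^d)$. For each $s\in[d]$, the $s$-th component of $\tilde x_a$ is a linear combination of $x_1^s,\dots,x_k^s$ with a fixed coefficient vector $v_s(a)\in\mathbb F^k$. The decoder is an arbitrary function of the results.
- **(L) Linear encoding and linear decoding.** The map $f$ is fixed and has degree exactly $d$, and the characteristic of $\mathbb F$ is zero or greater than $d$. Each $\tilde x_a$ is a linear combination of $x_1,\dots,x_k$ with a fixed coefficient vector $v(a)\in\mathbb F^k$. The decoder is a linear function of the results.

A *Lagrange code* [4] for $k'$ inputs passes a polynomial curve of degree less than $k'$ through them, and takes the coded inputs at distinct parameter values. By interpolation, any $dk'$ results suffice. Lagrange codes, replication and their combinations belong to all three classes.

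### B. Runtime Distribution Model

Worker $i$ finishes at time $(l_i/k)X_i$. The $X_i$ are independent positive random variables with distribution functions $F_i$ and finite means $m_i$. In [7], $X_i$ is a shift $\alpha_i$ plus an exponential variable of rate $\mu_i$. As in that paper, we do not count encoding or decoding time.

Put $H_i=-\ln(1-F_i)$, and define
$$\rho_i=\sup_{y>0}\frac{F_i(y)}{y},\qquad \eta_i=\sup_{y>0}\frac{H_i(y)}{y}.$$
If worker $i$ meets a deadline $t$ with probability $q_i$, then taking $y=kt/l_i$ gives
$$l_iq_i\le kt\rho_i,\qquad -l_i\ln(1-q_i)\le kt\eta_i. \tag{1}$$

For the latency results we fix positive constants $c_0,c_1$ and a function $c(\cdot)$, and assume the following for every worker.

- **(A1)** $X_i\ge c_0m_i$.
- **(A2)** $\Pr(X_i>y)\ge e^{-c_1y/m_i}$ for all $y>0$.
- **(A3)** For every $\epsilon>0$, some $y\le c(\epsilon)m_i$ satisfies $H_i(y)/y\ge(1-\epsilon)\eta_i$.

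These conditions do not change when $X_i$ is rescaled. They hold for shifted exponential runtimes with $\alpha_i\mu_i$ in a fixed compact subset of $(0,\infty)$. They also hold for arbitrary rescalings of finitely many distributions that satisfy (A1) and (A2), such as shifted log-normal distributions and Pareto distributions with finite mean.

By (A1) and right continuity, the supremum defining $\rho_i$ is attained. Since $F_i(2m_i)\ge1/2$ and $F_i\le H_i$, we have
$$\frac1{4m_i}\le\rho_i\le\eta_i. \tag{2}$$

### C. Problem Formulation

The latency $T$ is the first time at which the finished workers include a recovering set. We want $T_{\rm opt}=\inf E[T]$, where the infimum is over all loads and all schemes in the chosen class.

The answer is expressed through the function
$$\Phi(t)=t\sum_{i\in[N]}\max\Big\{\frac{\rho_i}{d},\ \frac{\eta_i}{\ln(m_i/t)}\Big\}, \tag{3}$$
which increases continuously from $0$ to $\infty$ on $(0,\min_i m_i)$. Let $T^\star$ be the solution of $\Phi(T^\star)=1$, and put
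$$L_i^\star=\ln(m_i/T^\star),\qquad L^\star=\min_iL_i^\star .$$
We consider sequences of systems with
$$L^\star\to\infty\qquad\text{and}\qquad k/N\to\infty. \tag{4}$$
The first condition says that no worker dominates: alone, each would need far longer than $T^\star$ for the whole job. The second makes the rounding of loads negligible. The degree $d$ may vary along the sequence.

## III. Optimal Load Allocation

We begin with a necessary condition for recovery and study the minimal sets of tasks that satisfy it. We then prove the strong converse and match it with a load allocation. The last two subsections treat groups and identical workers.

### A. Condition for Successful Recovery

We attach $d$ vectors to each task $a$. In class (M) they are the coefficient vectors $v_1(a),\dots,v_d(a)$. In class (L) we set $v_s(a)=v(a)$ for all $s$. In class (U) we fix the inputs $x_j=e_j$ and set $v_s(a)=\tilde x_a$ for all $s$. To each input $j\in[k]$ we attach the vectors $v_s(j)=e_j$. Inputs and tasks are regarded as distinct objects, and a set of workers is identified with the set of their tasks.

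A set $A$ of tasks *pins* input $j$ if there are no linear forms $\varphi_1,\dots,\varphi_d$ with
$$\varphi_s(e_j)=1\ \text{ for all }s\in[d],\qquad \prod_{s\in[d]}\varphi_s(v_s(a))=0\ \text{ for all }a\in A. \tag{5}$$
This property passes to supersets, and the empty set does not have it. An inclusion-minimal set that pins $j$ is a *certificate* for $j$. Similar covering conditions appear in multiplicative secret sharing [13] and in the matroid Cayley–Bacharach property [14].

**Lemma 1.** *In each of the three classes, a recovering set pins every input.*

*Proof.* See Appendix A. ∎

For a set $B$ of tasks and inputs, let $V_s(B)$ be the span of the vectors $v_s(b)$ with $b\in B$. Define
$$r_s(B)=\dim V_s(B),\qquad r(B)=\sum_{s\in[d]}r_s(B),\qquad r(B\mid C)=r(B\cup C)-r(C),$$
and define $r_s(B\mid C)$ in the same way. The function $r$ is nondecreasing and submodular. A single task has $r\le d$, and a set $J$ of inputs has $r(J)=d|J|$. We use the matroid partition theorem.

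**Proposition 1** (Edmonds and Fulkerson [15]). *Given $d$ matroids on a finite set, the set can be partitioned into $I_1,\dots,I_d$, with $I_s$ independent in the $s$-th matroid, if and only if the size of every subset is at most the sum of its $d$ ranks.*

The next lemma says that certificates are dense. For linear dependencies among tensors, inequalities of this type are proved in [16], [17]. Our proof for the weaker condition of pinning follows the pattern of Tarsi's lemma on minimal unsatisfiable formulas [18].

**Lemma 2.** *If $A$ is a certificate for $j$ and $B\subsetneq A$, then $|A\setminus B|\ge 1+r(A\mid B+j)$.*

*Proof.* It suffices to show that $A$ is the only maximizer of $|B|-r(B+j)$ over $B\subseteq A$. Suppose that $B\ne A$ is a maximizer. Then $|B'|\le r(B'\mid B+j)$ for all $B'\subseteq A\setminus B$. By Proposition 1, we can partition $A\setminus B$ into $I_1,\dots,I_d$ so that the vectors $v_s(a)$, $a\in I_s$, are independent modulo $V_s(B+j)$.

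By minimality of $A$, there are forms that satisfy (5) on $B$. Keep each $\varphi_s$ on $V_s(B+j)$ and extend it so that it vanishes at $v_s(a)$ for $a\in I_s$. The new forms satisfy (5) on $A$, a contradiction. ∎

A code may have a large dense part, such as a long Lagrange code, together with sparse parts. The following lemma shows that the dense part gives no help with an input outside its span.

**Lemma 3.** *Let $C\subseteq S$ be sets of tasks such that*
$$|B|<r(B\mid C)\quad\text{for every nonempty }B\subseteq S\setminus C. \tag{6}$$
*If $r(\{j\}\mid C)>0$, then every certificate for $j$ contained in $S$ is disjoint from $C$.*

*Proof.* Let $A\subseteq S$ be a certificate for $j$. For $B\subseteq A\setminus C$, put
$$\delta_s(B)=\dim\big(V_s(B+j)\cap V_s(C)\big),\qquad \nu(B)=|\{s:\delta_s(B)>0\}|.$$
Then $r_s(B+j)=r_s(B+j\mid C)+\delta_s(B)$. Choose an inclusion-maximal $B\subseteq A\setminus C$ with
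$$|B|+d\ \ge\ r(B+j\mid C)+\nu(B). \tag{7}$$
Such a set exists because the empty set satisfies (7) with equality.

We have $\nu(B)<d$. If $B$ is empty, this follows from $r(\{j\}\mid C)>0$. Otherwise it follows from (6) and (7). After renumbering the indices $s$, we may assume that $\delta_1(B)=0$. Put
$$U_1=V_1(B+j)\oplus V_1(C),\qquad U_s=V_s(B+j)\quad(s\ge2).$$

Let $B'\subseteq A\setminus(B\cup C)$. The ranks of $\{v_s(a):a\in B'\}$ modulo $U_s$ add up to
$$r\big((B\cup B')+j\mid C\big)-r(B+j\mid C)+\sum_{s\ge2}\big(\delta_s(B\cup B')-\delta_s(B)\big). \tag{8}$$
Each $\delta_s$ is nondecreasing and integer valued, so the last sum is at least $\nu(B\cup B')-\nu(B)-1$. If $|B'|$ exceeded (8), then $B\cup B'$ would satisfy (7), contrary to maximality. By Proposition 1, we can therefore partition $A\setminus(B\cup C)$ into $I_1,\dots,I_d$ so that the vectors $v_s(a)$, $a\in I_s$, are independent modulo $U_s$.

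Suppose that $B$ does not pin $j$. Take forms that satisfy (5) on $B$, and restrict $\varphi_s$ to $V_s(B+j)$. Extend $\varphi_1$ to $U_1$ by making it zero on $V_1(C)$. Then extend every $\varphi_s$ from $U_s$ so that it vanishes at $v_s(a)$ for $a\in I_s$. These forms satisfy (5) on $A$, which is impossible. Hence $B$ pins $j$, and minimality gives $A=B$. ∎

We now choose the dense part. Fix $\theta\in(0,1)$, and give every task of worker $i$ the same weight $w_i\ge1$. Inputs have weight zero, and $w(B)$ denotes the total weight of $B$. For a set $S$ of workers, consider the function
$$w(C)-(1-\theta)r(C)$$
on sets $C$ of their tasks. It is supermodular, so its maximizers are closed under union. We call the largest maximizer the *core* $C(S)$. This construction comes from the theory of principal partitions [19].

Input $j$ is *exposed* in $S$ if $r(\{j\}\mid C(S))>0$. Let $K_j(S)$ be the set of workers that are the highest-numbered worker of some certificate for $j$ contained in $S$. Define the *cost* of $j$ by
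$$\kappa_j(S)=\begin{cases}\frac1d\sum_{i\in K_j(S)}w_i,& j\text{ is exposed in }S,\\ 1,&\text{otherwise.}\end{cases}$$

**Lemma 4.** *For every set $S$ of workers, the following hold.*

*(i) An input exposed in $S$ is exposed in every subset of $S$.*

*(ii) For each task $a$, at most $1/\theta$ exposed inputs have a certificate $A$ with $a\in A\subseteq S$.*

*(iii) $\sum_{j\in[k]}\kappa_j(S)\le w(S)/((1-\theta)d)$.*

*Proof.* Write $C=C(S)$ and $O=S\setminus C$.

(i) Let $S'\subseteq S$ have core $C'$. The objective at $C'$ is at least its value at $C\cap C'$. By supermodularity, its value at $C\cup C'$ is at least its value at $C$. Thus $C'\subseteq C$, and $r(\{j\}\mid C')\ge r(\{j\}\mid C)$.

(ii) Since $C$ is the largest maximizer, every nonempty $B\subseteq O$ satisfies
$$|B|\le w(B)<(1-\theta)\,r(B\mid C)\le(1-\theta)\,r(B). \tag{9}$$
By Lemma 3, all certificates in $S$ for exposed inputs lie in $O$. We may therefore assume that $a\in O$.

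Let $C_a$ be an inclusion-maximal maximizer of $|B|-r(B)$ subject to $a\in B\subseteq O$. The pair $C_a\subseteq O$ satisfies (6). Hence, by Lemma 3, an input $j$ with a certificate in $O$ that contains $a$ has $r(\{j\}\mid C_a)=0$. There are at most $r(C_a)/d$ such inputs. Comparison with $\{a\}$, together with (9), gives
$$1-d\le|C_a|-r(C_a)<-\theta\, r(C_a).$$
Thus $r(C_a)/d<1/\theta$.

(iii) Fix an exposed input $j$, and list $K_j(S)$ as $i_1<\dots<i_n$. Choose a certificate $A_t\subseteq O$ whose highest-numbered worker is $i_t$. Put $B_t=A_1\cup\dots\cup A_t$ and $B_0=\emptyset$. The set $A_t\setminus B_{t-1}$ contains a task of worker $i_t$. Applying Lemma 2 to $A_t\cap B_{t-1}\subsetneq A_t$, and then submodularity, we obtain
$$w(A_t\setminus B_{t-1})\ \ge\ w_{i_t}+|A_t\setminus B_{t-1}|-1\ \ge\ w_{i_t}+r(B_t+j)-r(B_{t-1}+j).$$
Let $\psi=r-w$ and $G_j=B_n+j$. Summing over $t$ gives
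$$d\,\kappa_j(S)\le d-\psi(G_j).$$

The function $\psi$ is submodular, and by (9) it is nonnegative on subsets of $O$. The intersection of $G_j$ with a union of other sets $G_{j'}$ lies in $O$. So, if $J$ is the set of exposed inputs,
$$\sum_{j\in J}\psi(G_j)\ \ge\ \psi\Big(\bigcup_{j\in J}G_j\Big)\ \ge\ d|J|-w(O).$$
The exposed inputs thus have total cost at most $w(O)/d$.

The number of remaining inputs is at most $r(C)/d$. Comparing $C$ with the empty set gives $r(C)\le w(C)/(1-\theta)$. Adding the two bounds proves (iii). ∎

### B. Strong Converse for Random Stragglers

The next theorem concerns a single deadline and does not use (A1)–(A3). Workers with no tasks, or with no chance of responding, are omitted from it.

**Theorem 1.** *Consider a scheme in class (U), (M) or (L). Suppose that the workers respond independently, worker $i$ with probability $q_i\in(0,1)$. Put*
$$h_i=-\ln(1-q_i),\qquad L_i=\ln(k/l_i),\qquad L=\min_iL_i .$$
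*If $L\ge1$, $\epsilon\in(0,1)$ and*
$$\sum_i l_i\max\Big\{\frac{q_i}{d},\frac{h_i}{L_i}\Big\}\le(1-\epsilon)k, \tag{10}$$
*then the responding workers include a recovering set with probability at most $500/(\epsilon^3L)$.*

The proof picks a random input and deletes some responding workers so that this input is lost. The deletion often succeeds, yet it barely changes the distribution of the responding set. Recovery must therefore have been unlikely before the deletion. The sequential rule is in the spirit of online contention resolution [20], and Step 3 uses the second-moment method for a mixture of likelihood ratios [21].

*Proof.* Put $\theta=\epsilon/5$. Number the workers by nonincreasing load, so that $L_1\le\dots\le L_N$. Let $\xi_i$ indicate that worker $i$ responds, and let $S=\{i:\xi_i=1\}$. We apply Lemma 4 with
$$\lambda_i=\max\{q_i/d,\ h_i/L_i\},\qquad w_i=d\lambda_i/q_i\ge1 .$$
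We will use the elementary relations
$$\frac{1-q_i}{q_i}=\frac1{e^{h_i}-1},\qquad \max\{h,h^2\}\le e^h-1\le he^h\quad(h>0). \tag{11}$$

*Step 1: Many inputs are cheap.* Call $j$ *cheap* if $\kappa_j(S)\le1-2\theta$. A cheap input is exposed.

By (10), the variable $w(S)/d=\sum_i\xi_il_i\lambda_i/q_i$ has mean at most $(1-5\theta)k$. By (11) we have $\lambda_i(1-q_i)/q_i\le1$, so its variance is at most $\sum_il_i^2\lambda_i\le k^2e^{-L}$. By Chebyshev's inequality, $w(S)/d\le(1-4\theta)k$ except with probability $e^{-L}/\theta^2$.

In that case Lemma 4(iii) bounds the total cost by $(1-3\theta)k$. The number of inputs that are not cheap is then at most $(1-3\theta)k/(1-2\theta)\le(1-\theta)k$. Therefore
$$\Pr(\text{fewer than }\theta k\text{ inputs are cheap})\le e^{-L}/\theta^2. \tag{12}$$

*Step 2: A filter for each input.* For $R\subseteq[i-1]$, say that worker $i$ is *critical for $j$ after $R$* if $R$ does not pin $j$, $R+i$ pins $j$, and $j$ is exposed in $R+i$. In this case $R+i$ contains a certificate for $j$ that uses a task of worker $i$. By Lemma 4(ii),
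$$\text{for given }i\text{ and }R,\text{ worker }i\text{ is critical for at most }l_i/\theta\text{ inputs.} \tag{13}$$

The *filter for $j$* examines the workers in order. It keeps an accepted set $R$ and a blocked set $\Gamma$, both initially empty. It blocks worker $i$, whatever the value of $\xi_i$, if $i$ is critical for $j$ after $R$ and
$$\sum_{i'\in\Gamma+i}h_{i'}/L_{i'}\le1-\theta. \tag{14}$$
A worker that is not blocked is accepted exactly when $\xi_i=1$. Let $S_j\subseteq S$ be the final accepted set.

*Step 3: A random filter barely changes the distribution.* Whether worker $i$ is blocked is a function of the set accepted before it. For any $R\subseteq[N]$, let $\Gamma_j(R)$ be the set that the rule blocks when the accepted set before each step $i$ is taken to be $R\cap[i-1]$. Define
$$\Lambda_{j,i}=\prod_{i'\in\Gamma_j(S),\ i'\le i}e^{h_{i'}}(1-\xi_{i'}),\qquad Z_i=\frac1k\sum_{j\in[k]}\Lambda_{j,i}.$$
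Then $\Lambda_{j,i}$ is the density of the law of $S_j\cap[i]$ with respect to the law of $S\cap[i]$, evaluated at $S\cap[i]$.

The sequence $Z_i$ is a martingale with $Z_0=1$ and increments
$$Z_i-Z_{i-1}=Y_i\big(e^{h_i}(1-\xi_i)-1\big),\qquad Y_i=\frac1k\sum_{j:\ i\in\Gamma_j(S)}\Lambda_{j,i-1}.$$
Here $Y_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. If $i\in\Gamma_j(S)$, then (14) and the ordering of the workers give $\Lambda_{j,i-1}e^{h_i}\le e^{(1-\theta)L_i}$. With (13) and $l_i/k=e^{-L_i}$, this yields
$$Y_ie^{h_i}\le e^{-\theta L_i}/\theta .$$
Moreover, $E[Y_i]$ is the average over $j$ of the probability that the filter for $j$ blocks $i$. Hence (14) gives $\sum_i(h_i/L_i)E[Y_i]\le1$. Using (11) and $x^3e^{-x}\le2$, we get
$$\operatorname{Var}Z_N=\sum_i(e^{h_i}-1)E[Y_i^2]\le\sum_i\frac{L_ie^{-\theta L_i}}{\theta}\cdot\frac{h_i}{L_i}E[Y_i]\le\frac{2}{\theta^4L^2}. \tag{15}$$

*Step 4: The filter usually defeats a cheap input.* Run the filter for $j$. Let $\tau$ be the first worker that is critical but not blocked, with $\tau=\infty$ if there is none. Let $\Gamma^+$ be the set of critical workers $i\le\tau$. Membership of $i$ in $\Gamma^+$ depends only on $\xi_1,\dots,\xi_{i-1}$. Thus
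$$M_j=\sum_{i\in\Gamma^+}\frac{h_i}{L_i}\Big(1-\frac{\xi_i}{q_i}\Big)$$
is a sum of martingale differences. All members of $\Gamma^+$ other than $\tau$ are blocked, so (11) and (14) give
$$E[M_j^2]=E\Big[\sum_{i\in\Gamma^+}\frac{h_i^2}{L_i^2(e^{h_i}-1)}\Big]\le\frac1L+\frac1{L^2}\le\frac2L .$$

Suppose that $j$ is cheap and that $S_j$ pins $j$. Consider the step at which the accepted set first pins $j$. By Lemma 4(i), the worker accepted at that step is critical. Hence $\tau<\infty$, and $\sum_{i\in\Gamma^+}h_i/L_i>1-\theta$.

On the other hand, every $i\in\Gamma^+$ with $\xi_i=1$ belongs to $K_j(S)$. Since $h_i/(L_iq_i)\le w_i/d$, we have
$$\sum_{i\in\Gamma^+}\frac{\xi_ih_i}{L_iq_i}\le\kappa_j(S)\le1-2\theta .$$
It follows that $M_j>\theta$. By Chebyshev's inequality,
$$\Pr(j\text{ is cheap and }S_j\text{ pins }j)\le\frac2{\theta^2L}. \tag{16}$$

*Step 5: Conclusion.* Let $\mathcal E$ be the family of sets of workers that pin every input, and let $P=\Pr(S\in\mathcal E)$. This family is closed under supersets, and $S_j\subseteq S$. By (15),
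$$\frac1k\sum_j\Pr(S\in\mathcal E,\ S_j\notin\mathcal E)=E\big[(1-Z_N)\mathbf 1\{S\in\mathcal E\}\big]\le\frac{\sqrt2}{\theta^2L}.$$
By (12) and (16), the left side is at least $\theta(P-e^{-L}/\theta^2)-2/(\theta^2L)$. Since $\theta\le1/5$ and $e^{-L}\le1/L$,
$$P\le\frac{2+\sqrt2}{\theta^3L}+\frac{e^{-L}}{\theta^2}\le\frac4{\theta^3L}=\frac{500}{\epsilon^3L}.$$
Lemma 1 completes the proof. ∎

### C. Determining the Optimal Load Allocation and Code

The two terms in (3) correspond to two roles. Call worker $i$ a *coding worker* if $\rho_i/d\ge\eta_i/L_i^\star$, and a *replicating worker* otherwise.

Fix $\epsilon\in(0,1/2)$. For a coding worker, let $y_i$ maximize $F_i(y)/y$. For a replicating worker, let $y_i$ be given by (A3). The proposed loads are
$$l_i=\Big\lceil\frac{\gamma\,kT^\star}{y_i}\Big\rceil,\qquad \gamma=\frac{(1+\epsilon)(1+2\epsilon)^2}{1-\epsilon}. \tag{17}$$
The coding workers share one Lagrange code for part of the inputs, and the replicating workers hold copies of the rest. Some workers, whose total contribution to $\Phi(T^\star)$ vanishes, stay idle. Appendix B specifies the placement.

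**Theorem 2.** *Assume (A1)–(A3) and (4). In each of the classes (U), (M) and (L), and for any sequence of degrees $d$,*
$$T_{\rm opt}=(1+o(1))\,T^\star .$$
*More precisely, the following hold for every fixed $\epsilon\in(0,1/2)$.*

*(i) For large $L^\star$, every scheme satisfies $\Pr\big(T\le(1-\epsilon)T^\star\big)\le8000/(\epsilon^3L^\star)$.*

*(ii) The proposed scheme satisfies $E[T]\le\big((1+\epsilon)\gamma+o(1)\big)T^\star$.*

*Proof.* Consider any scheme and the deadline $t=(1-\epsilon)T^\star$. Omit the workers that have no tasks or that meet the deadline with probability zero. The others have $q_i<1$ by (A2), and $kt/l_i\ge c_0m_i$ by (A1). For large $L^\star$ it follows that
$$L_i\ge L_i^\star+\ln c_0\ge(1-\epsilon/2)L_i^\star .$$
By (1),
$$\frac1k\sum_il_i\max\Big\{\frac{q_i}d,\frac{h_i}{L_i}\Big\}\le\frac{1-\epsilon}{1-\epsilon/2}\,\Phi(T^\star)\le1-\frac\epsilon2 .$$
Theorem 1, with $\epsilon/2$ in place of $\epsilon$ and with $L\ge L^\star/2$, gives (i). Part (ii) is proved in Appendix B. Letting $\epsilon\to0$ gives the formula for $T_{\rm opt}$. ∎

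### D. Load Allocation under Group Heterogeneity

We now turn to the model of [7]. There are $G$ groups, and group $g$ has $N_g$ workers with shift $\alpha_g$ and rate $\mu_g$. Put
$$z_g=-W_{-1}\big(-e^{-(\alpha_g\mu_g+1)}\big),\qquad T^\circ=\Big(\sum_{g\in[G]}\frac{N_g\mu_g}{\min\{dz_g,\ln N_g\}}\Big)^{-1}. \tag{18}$$

**Corollary 1.** *Let $G$ be fixed, and let the products $\alpha_g\mu_g$ stay in a compact subset of $(0,\infty)$. If $\min_gN_g\to\infty$ and $k/N\to\infty$, then $T_{\rm opt}=(1+o(1))T^\circ$ in each of the three classes.*

*The optimum is attained asymptotically by giving separate inputs to the groups. Apart from idle groups, whose share of the sum in (18) vanishes, group $g$ uses*

- *a Lagrange code with load $(1+o(1))\,kT^\circ\mu_g/(z_g-1)$ per worker, if $dz_g<\ln N_g$;*
- *no redundancy and load $(1+o(1))\,kT^\circ\mu_g/\ln N_g$ per worker, otherwise.*

*Proof.* See Appendix C. ∎

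**Remark 1.** For $d=1$, every active group eventually codes. Since $(z_g-1)/\mu_g=\alpha_g+(\ln z_g)/\mu_g$, the latency and loads reduce to those of [7, Theorem 2]. For any fixed $d$, the optimal latency is asymptotically $d$ times that value. The factor $d$ paid by Lagrange codes is therefore unavoidable in our three classes. Corollary 1 does not need the assumption $N_g=\Theta(N)$ of [7].

### E. Uniform Load Allocation

For identical workers, Theorem 1 gives the capacity of polynomial computation over an erasure channel. Suppose that every worker has load $l$ and fails independently with a fixed probability $p\in(0,1)$. The rate of the scheme is $R=k/(Nl)$.

**Corollary 2.** *Fix $\epsilon\in(0,1)$, let $N\to\infty$, and put*
$$R^\star=\max\Big\{\frac{1-p}{d},\ \frac{\ln(1/p)}{\ln N}\Big\}.$$
*If $R\ge(1+\epsilon)R^\star$, every scheme in the three classes succeeds with probability $o(1)$. If $R\le(1-\epsilon)R^\star$, a Lagrange code or replication succeeds with probability $1-o(1)$.*

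*Proof.* In the first case $L=\ln(RN)\ge(1-o(1))\ln N$. The left side of (10) is at most $(1+o(1))kR^\star/R$, so Theorem 1 applies.

In the second case, suppose first that $R^\star=(1-p)/d$. Then a Lagrange code succeeds with probability $1-o(1)$ by the law of large numbers. Otherwise, split the inputs into $\lceil RN\rceil$ batches of size at most $l$, and copy each batch to $\lfloor N/\lceil RN\rceil\rfloor$ workers. For large $N$, each batch is lost with probability at most $N^{-1-\epsilon}$. A union bound finishes the proof. ∎

## IV. Comparison with Existing Schemes

The comparisons in this section are analytic and use the assumptions of Corollary 1. If every group is made to use a Lagrange code, or every group is made to work without redundancy, the calculation in Appendix C gives the asymptotic latencies
$$T_{\rm Lag}=\Big(\sum_g\frac{N_g\mu_g}{dz_g}\Big)^{-1},\qquad T_{\rm unc}=\Big(\sum_g\frac{N_g\mu_g}{\ln N_g}\Big)^{-1}.$$

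For one group, the best speedup over uncoded computation is
$$\frac{T_{\rm unc}}{T^\circ}=\max\Big\{1,\frac{\ln N}{dz_1}\Big\}.$$
So the logarithmic speedup of [1] is divided by the degree. Once $d\ge(\ln N)/z_1$, no scheme in the three classes improves on uncoded computation to first order. For example, $\alpha_1\mu_1=1$ gives $z_1\approx3.15$.

For several groups, the inequality $\max\{x,y\}\le x+y$ gives
$$T^\circ\le\min\{T_{\rm Lag},T_{\rm unc}\}\le2T^\circ .$$
The factor two is approached by a small fast group together with a large slow group. Take $\ln N_1\ll d\ll\ln N_2$, and choose the speeds so that the two terms of the sum in (18) are equal. Each pure strategy then gets a negligible contribution from one group, so its latency is $(2+o(1))T^\circ$.

The error term in Theorem 1 decays slowly. These formulas describe the limit, and they are not numerical guarantees for clusters of moderate size.

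## V. Conclusion

We determined the asymptotically optimal latency of polynomial computation in heterogeneous clusters, for the classes (U), (M) and (L) and under (A1)–(A3) and (4). Each worker contributes the larger of two rates, one for Lagrange coding and one for replication. The strong converse shows that no other combination of tasks adds to their sum at first order. Our results do not cover dependent runtimes, workers that return partial results, or universal schemes with input dimension below $k$. It also remains open to treat a fixed multilinear map when the encoder may mix the entries within an input.

## Appendix A: Proof of Lemma 1

Let $A$ be the set of tasks of a recovering set, and suppose that $\varphi_1,\dots,\varphi_d$ satisfy (5).

*Class (U).* Take a map $f$ whose coordinates all equal $\prod_s\varphi_s$. It gives the same results on $A$ as the zero map, but the two maps differ at $x_j=e_j$. The decoder cannot be correct for both.

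*Class (M).* Choose $u=(u^1,\dots,u^d)$ with $f(u)\ne0$. Set $x_{j'}^s=\varphi_s(e_{j'})u^s$ for all $j'$ and $s$. Each task $a\in A$ returns $\prod_s\varphi_s(v_s(a))\,f(u)=0$, as it does when all inputs are zero. However, $f(x_j)=f(u)\ne0$. The decoder fails on one of these two sets of inputs.

*Class (L).* Choose $u$ at which the degree-$d$ part of some coordinate of $f$ is nonzero. Substitute $x_{j'}=y_{j'}u$ for all $j'$ into the decoding identity for that coordinate of $f(x_j)$. Since $\mathbb F$ is infinite, the result is a polynomial identity in $y\in\mathbb F^k$. Its degree-$d$ part gives scalars $b_a$ with
$$y_j^d=\sum_{a\in A}b_a\langle v(a),y\rangle^d .$$
Differentiate once in each of the directions $(\varphi_s(e_1),\dots,\varphi_s(e_k))$, $s\in[d]$. We obtain $d!=d!\sum_ab_a\prod_s\varphi_s(v(a))=0$, contrary to the assumption on the characteristic. ∎

## Appendix B: Proof of Theorem 2(ii)

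Throughout, $\epsilon$ is fixed and the system is sufficiently far along the sequence (4).

*Pools.* Define the share of worker $i$ by $\sigma_i=T^\star\max\{\rho_i/d,\ \eta_i/L_i^\star\}$. The shares sum to one. Workers with $\sigma_i<1/(\epsilon k)$ stay idle.

Put $L^{(n)}=(1+\epsilon)^nL^\star$ for $n\ge0$. Pool $0$ consists of the remaining coding workers. For $n\ge1$, pool $n$ consists of the remaining replicating workers with $L^{(n-1)}\le L_i^\star<L^{(n)}$. Let $\sigma^{(n)}$ be the total share of pool $n$. Pools with $\sigma^{(n)}<1/L^{(n)}$ also stay idle. The total idle share is at most
$$\frac{N}{\epsilon k}+\frac{1+\epsilon}{\epsilon L^\star}=o(1).$$

An active pool $n$ is made responsible for
$$k_n=\lceil(1+\epsilon)k\sigma^{(n)}\rceil\le(1+2\epsilon)k\sigma^{(n)}$$
inputs. These numbers sum to at least $k$, and we pad with zero inputs if necessary.

*Loads.* Put $\bar h=c_1c(\epsilon)$. For a replicating worker, (A2) and (A3) give $\eta_iy_i\le\bar h$, and in particular $H_i(y_i)\le\bar h$. For a coding worker, $\rho_iy_i\le1$. In both cases $\sigma_i\le T^\star/y_i$ once $L^\star\ge\bar h$.

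For an active worker, the number rounded in (17) is therefore at least $1/\epsilon$. Hence
$$l_i\le kt_0/y_i,\qquad\text{where } t_0=(1+\epsilon)\gamma T^\star .$$
So, for $u\ge1$, worker $i$ has finished by time $ut_0$ whenever $X_i\le uy_i$.

By (A1) we have $y_i\ge c_0m_i$, and thus $l_i=O(ke^{-L_i^\star})$. In an active pool $n$, we have $L_i^\star\ge L^{(n)}/(1+\epsilon)$ and $k_n\ge k/L^{(n)}$. Together with Markov's inequality, this gives
$$l_i\le\frac{k_n}{L^{(n)}},\qquad \Pr(X_i>uy_i)\le\frac1{c_0u}. \tag{19}$$

*The coding pool.* If pool $0$ is active, it uses a Lagrange code, for which $dk_0$ results suffice. The total load of its workers with $X_i\le y_i$ has mean
$$\sum_il_iF_i(y_i)\ge\gamma dk\sigma^{(0)}\ge(1+\epsilon)dk_0 .$$
By (19), its variance is at most $k_0/L^\star$ times its mean. By Chebyshev's inequality, the pool is unfinished at time $t_0$ with probability at most $2/(\epsilon^2L^\star)$.

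If the pool is unfinished at time $ut_0$, then the workers with $X_i>uy_i$ hold at least a fraction $\epsilon/2$ of its load. We use the Chernoff bound $\Pr(Q\ge x)\le(eE[Q]/x)^x$, valid for $x\ge E[Q]$ when $Q$ is a sum of independent variables in $[0,1]$. Measuring loads in units of $k_0/L^\star$ and using (19), we bound the probability of this event by
$$\Big(\frac{2e}{\epsilon c_0u}\Big)^{\epsilon L^\star/2}\qquad\text{for }u\ge\frac{2e}{\epsilon c_0}. \tag{20}$$

*The replicating pools.* In an active pool $n\ge1$, sort the workers by nonincreasing $h_i=H_i(y_i)$. Number their tasks consecutively, one worker after another, and give task $a$ the input congruent to $a$ modulo $k_n$. This is a version of McNaughton's wrap-around rule [22]. By (19), no worker receives an input twice.

Let $b_1\ge b_2\ge\cdots$ be the values $h_i$ listed task by task and followed by zeros. The sum of $h_i$ over the holders of input $j\in[k_n]$ is
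$$\sum_{t\ge0}b_{j+tk_n}\ \ge\ \frac1{k_n}\sum_{a\ge j}b_a\ \ge\ \frac1{k_n}\sum_il_ih_i-\bar h .$$
By (A3) and (17),
$$\sum_il_ih_i\ge\gamma(1-\epsilon)k\sum_i\sigma_iL_i^\star\ge(1+2\epsilon)k_nL^{(n)} .$$
Thus the sum over the holders of each input is at least $(1+\epsilon)L^{(n)}$. In particular, each input has at least $L^{(n)}/\bar h$ holders.

By (2), every worker in the pool has share at least $e^{-L^{(n)}}/(4L^{(n)})$. The pool therefore has at most $4L^{(n)}e^{L^{(n)}}$ workers. Each holds a cyclic interval of inputs, so the number of distinct sets of holders is at most $8L^{(n)}e^{L^{(n)}}\le e^{2L^{(n)}}$.

By a union bound over these sets, the pool is unfinished at time $t_0$ with probability at most $8L^{(n)}e^{-\epsilon L^{(n)}}$. By (19), it is unfinished at time $ut_0$ with probability at most
$$\Big(\frac{e^{2\bar h}}{c_0u}\Big)^{L^{(n)}/\bar h}\qquad\text{for }u\ge\frac{e^{2\bar h}}{c_0}. \tag{21}$$

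*Expected latency.* Summing over the pools gives $\Pr(T>t_0)=o(1)$. By (20) and (21), there are constants $u_0\ge1$ and $\beta>0$ such that $\Pr(T>ut_0)\le\sum_{n\ge0}(u_0/u)^{\beta L^{(n)}}$ for $u\ge u_0$. Therefore
$$\frac{E[T]}{t_0}\le1+2u_0\Pr(T>t_0)+\sum_{n\ge0}\frac{2u_0\,2^{-\beta L^{(n)}}}{\beta L^{(n)}-1}=1+o(1).$$
None of the constants depends on $d$. ∎

## Appendix C: Proof of Corollary 1

The number $z_g$ is the root greater than one of $z-\ln z=1+\alpha_g\mu_g$. For a worker in group $g$, we have $H_i(y)=\mu_g(y-\alpha_g)$ when $y\ge\alpha_g$, so $\eta_i=\mu_g$. The maximizer of $F_i(y)/y$ satisfies $e^{\mu_g(y-\alpha_g)}=1+\mu_gy$. As in [5], [7], this gives $y=(z_g-1)/\mu_g$ and $\rho_i=\mu_g/z_g$.

Put $J_g=\min\{dz_g,\ln N_g\}$ and $\pi_g=T^\circ N_g\mu_g/J_g$, so that $\sum_g\pi_g=1$. Let $t=bT^\circ$ with $b\in[1/2,2]$ fixed. A worker in group $g$ has mean runtime $m_{(g)}=\alpha_g+1/\mu_g$. Since $1\le J_g\le\ln N_g$,
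$$\ln\frac{m_{(g)}}{t}=\ln\frac{(1+\alpha_g\mu_g)N_g}{b\,\pi_gJ_g}=(1+o(1))\ln N_g+\ln\frac1{\pi_g}. \tag{22}$$

The contribution of group $g$ to $\Phi(t)$ is $b\pi_gJ_g/\min\{dz_g,\ln(m_{(g)}/t)\}$. By (22), it is at most $(1+o(1))b\pi_g$, and it equals $(1+o(1))b\pi_g$ if $\pi_g\ge1/\ln N_g$. The other groups have total share $o(1)$. Hence $\Phi(bT^\circ)=b+o(1)$. It follows that $T^\star=(1+o(1))T^\circ$ and, by (22), that $L^\star\to\infty$. Theorem 2 now gives the value of $T_{\rm opt}$.

For the stated allocation, choose $\delta\to0$ with $\delta k/N\to\infty$, and leave the groups with $\pi_g<\delta$ idle. Divide the inputs so that each other group receives $k_g=(1+o(1))\pi_gk$ of them. Recall that the $n'$-th smallest of $n$ independent standard exponential variables has mean $\sum_{u=n-n'+1}^n1/u$ and variance $\sum_{u=n-n'+1}^n1/u^2$.

A coding group takes $n_g=\lfloor N_g(1-1/z_g)\rfloor$, gives each worker $\lceil dk_g/n_g\rceil$ tasks, and waits for $n_g$ workers. The corresponding order statistic of the variables $\mu_gX_i$ has mean $z_g-1+o(1)$ and variance $o(1)$.

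An uncoded group gives each worker $\lceil k_g/N_g\rceil$ inputs, padding if necessary, and waits for all of them. The maximum of the variables $\mu_gX_i$ has mean $\ln N_g+O(1)$ and bounded variance.

In both cases the loads are as stated, and the time for which the group waits, divided by $T^\circ$, tends to one in mean square. Since $G$ is fixed, the expectation of the largest of these times is $(1+o(1))T^\circ$. ∎
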